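# Connectivity of Solution Graphs: A Classification for Non-Conjunctive Formulas over Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution graph of a Boolean formula joins satisfying assignments at Hamming distance one. Its connectivity has been classified in two settings. Gopalan et al. fix the connective $\wedge$ and vary the set $\mathcal S$ of constraints. Schwerdtfeger varies the set $B$ of connectives and applies them to plain variables. In both settings, either the diameter is linear and $st$-connectivity is in P, or the diameter can be exponential and $st$-connectivity is PSPACE-complete.

We let $B$ and $\mathcal S$ vary together. For all finite $B$ and $\mathcal S$, except where $B$ generates just the conjunctions and thus gives back the first setting, we determine the growth of the diameter and the complexity of $st$-connectivity and connectivity. Three further behaviors appear. In one, both problems are NP-complete although the diameter is linear. In another, connectivity is coNP-complete while $st$-connectivity is PSPACE-complete. In the third, both problems are in P and the diameter is quadratic. Along the way we show that zero sets of quadratic polynomials over $\mathbb F_2$ have maximal diameter $n^2/2+O(n)$, and that both problems are PSPACE-complete for a single cubic polynomial.

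## 1 Introduction

A propositional formula can be restricted at its leaves or at its inner nodes. Restricting the leaves leads to CNF($\mathcal S$)-formulas, whose solution graphs were studied by Gopalan, Kolaitis, Maneva and Papadimitriou [GKMP]. Restricting the inner nodes leads to $B$-formulas. For these, Schwerdtfeger [S1] showed that the connectivity problems are in P if the connectives are all monotone, all affine, or all 0-separating, and that they are PSPACE-complete otherwise.

What happens if connectives from $B$ are applied to constraints from $\mathcal S$? This covers, for example, implicational formulas over equalities and polynomials of bounded degree, which belong to neither framework. Theorem 5 answers the question. The following instances show that the answer cannot be read off from the two known dichotomies.

| $B$ | $\mathcal S$ | $st$-connectivity | connectivity | maximal diameter |
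|---|---|---|---|---|
| $x\oplus y$ | $x\wedge y$ | in P | in P | $n^2/2+O(n)$ |
| $x\to y$ | $x\leftrightarrow y$ | NP-complete | NP-complete | $O(n)$ |
| $x\wedge\overline y$ | $x\oplus y$ | PSPACE-complete | coNP-complete | $2^{\Theta(n)}$ |
| $x\oplus y$ | $x\wedge y\wedge z$ | PSPACE-complete | PSPACE-complete | $2^{\Theta(n)}$ |

The function classes that arise are known in universal algebra as *clonoids*. Their structure is studied in [CL, Le], and our expressibility Lemmas 11 and 14 are in that spirit. To our knowledge, their solution graphs have not been classified.

For quadratic polynomials, the components are orbits of groups generated by symplectic transvections. These orbits are known [BH, J, Se], and a polynomial-time orbit test is given in [GHZ]. Our contribution in this case is the sharp diameter. The closest bounds we know are Eberhard's $n^{O(1)}$ for irreducible classical groups [E], and an exact formula for generators that form a path [W+, Lemma 12].

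**Definition 1.** For a formula or Boolean function $f$ in $n$ variables, $G(f)$ is the subgraph of the $n$-cube induced by the solutions of $f$. We call $f$ *connected* if $G(f)$ is connected or empty. The *diameter* of $f$ is the largest finite distance in $G(f)$. The same terms apply to subsets of the cube.

The problem Conn asks whether $f$ is connected. The problem st-Conn asks whether two given solutions lie in the same component of $G(f)$.

We write $\overline a$ for the complement of a vector $a$. Sums of Boolean values and vectors are taken modulo 2, and all polynomials are over $\mathbb F_2$.

## 2 Connectivity of CNF-Formulas

For CNF($\mathcal S$)-formulas, st-Conn and the diameter obey the dichotomy mentioned in the abstract, with or without constants [GKMP, S2, S3]. For Conn, see [S2] and the partial results without constants in [S3]. We do not revisit this setting, but we need two facts about 3-CNF-formulas.

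**Lemma 2** ([GKMP, Lemma 3.6], [S1, Proposition 11]). *st-Conn and Conn are PSPACE-complete for 3-CNF-formulas satisfied by $1\cdots1$.*

The second fact is a version of [GKMP, Lemma 3.7] with linearly many clauses. It encodes the Chinese rings puzzle.

**Lemma 3.** *There are 3-CNF-formulas with $3m$ variables, $O(m)$ clauses and diameter at least $2^m-1$.*

*Proof.* For $1\le j\le m$ take the following clauses, omitting those with an index below 1:
$$b_j\to a_j,\quad (a_j\wedge\overline b_j)\to b_{j-1},\quad (a_j\wedge\overline b_j)\to z_{j-2},\quad z_j\to\overline a_j,\quad z_j\to z_{j-1}.$$
For $j>1$, the variable $b_j$ can be flipped only if $b_1\cdots b_{j-1}=0\cdots01$. Together with flips of $b_1$, these are the steps of the reflected Gray code, which form a path through $\{0,1\}^m$. Conversely, every such step can be performed from a solution with $a=b$ and $z=0$: raise $z_1,\dots,z_{j-2}$, flip $a_j$ and $b_j$ in the permitted order, and lower the $z_i$ again. ∎

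## 3 Connectives, Atoms, and Post's Lattice

Let $B$ and $\mathcal S$ be finite sets of Boolean functions, where constants count as unary functions. We assume throughout that $\mathcal S$ contains a non-constant function, since otherwise every formula is constant.

An *atom* is an expression $R(\xi_1,\dots,\xi_k)$ with $R\in\mathcal S$ and variables $\xi_i$ that need not be distinct. A *$(B,\mathcal S)$-formula* arises from a $B$-formula, its *skeleton*, by substituting atoms for the variables. We define $(B,\mathcal S)$-circuits likewise.

The choice $\mathcal S=\{x\}$ gives the setting of [S1]. Atoms with constants are covered by adding the corresponding restrictions to $\mathcal S$. Fictive variables only multiply a solution graph by a cube, so we admit them freely.

The clone generated by $B$ is $[B]$. We use the following clones:

- $\mathsf M$, $\mathsf L$ and $\mathsf N$ consist of the monotone, the affine, and the essentially at most unary functions.
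- $\mathsf V$ and $\mathsf E$ consist of the disjunctions and the conjunctions, each together with the constants.
- $\mathsf S_0$ consists of the functions with $f\ge x_i$ for some $i$, and $\mathsf S_1$ of those with $f\le x_i$ for some $i$.

We call $B$ *conjunctive* if $\wedge\in[B]\subseteq\mathsf E$. Let $T^m_k$ be the function "at least $k$ out of $m$", and let $\mathrm{maj}=T^3_2$. The following facts can be read from Post's lattice [P]; see [S1, Section 3].

- **(P1)** A clone contained in none of $\mathsf V,\mathsf E,\mathsf L$ contains $x\vee(y\wedge z)$, $x\wedge(y\vee z)$, or $\mathrm{maj}$.
- **(P2)** A clone containing $x\vee(y\wedge z)$ lies in $\mathsf S_0$ or contains some $T_2^{k+1}$. A clone containing $x\wedge(y\vee z)$ lies in $\mathsf S_1$ or contains some $T_k^{k+1}$. Here $k\ge2$.
- **(P3)** A subclone of $\mathsf S_0$ lies in $\mathsf V$ or contains $x\vee(y\wedge z)$. A subclone of $\mathsf S_1$ lies in $\mathsf E$ or contains $x\wedge(y\vee z)$. A subclone of $\mathsf L$ lies in $\mathsf N$ or contains $x\oplus y\oplus z$. A subclone of $\mathsf E$ lies in $\mathsf N$ or contains $\wedge$.

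**Definition 4.**

- $\deg\mathcal S$ is the largest degree of a member of $\mathcal S$, written as a multilinear polynomial.
- $\mathcal S$ is *mixed* if its members are neither all monotone nor all antimonotone.
- A function is *dominating* if every vector is a solution or is adjacent to one.
- $\mathcal S$ is *complementive* if $R(a)=R(\overline a)$ for all $R\in\mathcal S$ and all $a$.
- $\mathcal S$ is *split* if it is complementive and no atom has a solution that is connected to its complement.

Up to renaming there are finitely many atoms, so all these properties are decidable.

## 4 A Computational and Structural Classification

**Theorem 5.** *Let $B$ and $\mathcal S$ be finite, let $B$ be non-conjunctive, and let $\mathcal S$ contain a non-constant function. For $(B,\mathcal S)$-formulas in $n$ variables, and equally for circuits, the first applicable item below holds.*

1. *st-Conn and Conn are in P and the diameter is $O(n)$ if*
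   - *(a) $B\subseteq\mathsf V$ or $B\subseteq\mathsf N$, or*
   - *(b) $B\subseteq\mathsf M$ and $\mathcal S$ is not mixed, or*
   - *(c) $B\subseteq\mathsf L$ and $\deg\mathcal S=1$, or*
   - *(d) $B\subseteq\mathsf S_0$ and all atoms are dominating and connected.*
2. *If $B\subseteq\mathsf L$ and $\deg\mathcal S=2$, both problems are in P and the maximal diameter is $\Theta(n^2)$.*
3. *If $B\subseteq\mathsf S_0$ and all atoms are dominating, both problems are NP-complete and the diameter is $O(n)$.*
4. *If $B\subseteq\mathsf S_1$ and $\mathcal S$ is split, st-Conn is PSPACE-complete, Conn is coNP-complete, and the maximal diameter is $2^{\Theta(n)}$.*
5. *Otherwise, both problems are PSPACE-complete and the maximal diameter is $2^{\Theta(n)}$.*

We prove the upper bounds for circuits and the lower bounds for formulas. Membership in PSPACE always follows from Savitch's theorem.

### 4.1 The Cases of Linear Diameter

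In this subsection, $k$ is the largest arity in $\mathcal S$.

**Lemma 6.** *In cases 1(a)–(c), both problems are in P and the diameter is $O(n)$.*

*Proof.* A skeleton over $\mathsf V$ or $\mathsf L$ can be identified by evaluating it at zero and at the unit vectors. For $B\subseteq\mathsf N$, this leaves a function of at most $k$ variables. In case (b) the function is monotone or antimonotone, and in case (c) it is affine, so [S1, Lemmas 7 and 9] apply.

For $B\subseteq\mathsf V$, the solution set is an explicit union of subcubes, each fixing at most $k$ variables. Join two subcubes if they conflict in at most one variable (cf. [EHK]). The components of this graph correspond to those of the solution graph. Non-consecutive subcubes on a shortest path are disjoint, so such a path contains at most $2^{k+1}$ subcubes. Hence the diameter is at most $2^{k+1}(n+1)$. ∎

**Lemma 7.** *If $B\subseteq\mathsf S_0$ and all atoms are dominating, the diameter is $O(n)$ and both problems are in NP. If all atoms are also connected, so is every circuit.*

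*Proof.* Start at the output of the circuit $f$, and at each gate follow an input that bounds the gate from below. This finds an atom $\alpha(w)\le f$. For each solution $a$ of $\alpha$, the subcube $w=a$ consists of solutions of $f$. Every other solution of $f$ is adjacent to one of these at most $2^k$ subcubes. This proves the last statement.

Two solutions in or next to the same subcube have distance at most $n+2$. So a shortest path has at most $2^k(n+3)$ vertices. A short path certifies st-Conn, and short paths between all the subcubes certify Conn. ∎

### 4.2 Quadratic Polynomials

Given a polynomial $p$, call a variable *lit* at a point if flipping it does not change $p$. A *move* flips a lit variable. The classes of points under moves are the components of the two level sets of $p$. A point is *isolated* if no variable is lit.

For quadratic $p$, let $\Gamma$ be the graph on the variables whose edges are the quadratic monomials. Flipping a variable keeps its own status and toggles the status of its neighbors.

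In the *line graph* of a loopless multigraph, two edges are adjacent if they share exactly one end.

**Lemma 8** ([BH, J, Se]; see also [C]). *A connected graph $\Gamma$ is the line graph of a loopless multigraph, or it has a* core: *an induced subgraph $C$ on six vertices such that*

- *the adjacency matrix of $C$ is invertible over $\mathbb F_2$, and*
- *for $Q=\sum_{i\in C}x_i+\sum_{ij\in E(C)}x_ix_j$, both $Q^{-1}(1)$ and $Q^{-1}(0)\setminus\{0\}$ are connected.*

*Proof.* View the vertices as a basis of a space whose alternating form is given by $\Gamma$. Two graphs are *equivalent* if one arises from the other by repeatedly adding a basis vector to an adjacent one.

By [Se, Theorem 3.7], $\Gamma$ has an induced subgraph equivalent to the Dynkin tree $E_6$, or $\Gamma$ is equivalent to a path with leaves attached at one end. In the first case the form on the subgraph is nondegenerate, and by [Se, Theorem 3.3] the two stated sets are the nonzero orbits under moves.

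In the second case the tree is the line graph of a path with a multiple last edge. Equivalence preserves being a line graph, since adding the edge $vw$ to the edge $uv$ replaces $uv$ by $uw$. ∎

**Theorem 9.** *The maximal diameter of the zero set of a polynomial of degree at most 2 in $n$ variables is $n^2/2+O(n)$. For such sets, one can decide st-Conn and count the components in polynomial time.*

*Proof.* The graph of moves is the Cartesian product of the graphs belonging to the components of $\Gamma$. Distances add, and the numbers of components on the two levels combine by convolution. So let $\Gamma$ be connected and $n\ge2$.

The isolated points are the solutions of a linear system. Their differences lie in the kernel of the adjacency matrix, so $p$ is affine on them, and we can count them on each level. It remains to treat non-isolated points $s,t$. We use a standard observation:

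$(*)$ *If $u_1,\dots,u_r$ is an induced path in $\Gamma$ and $u_j$ is its last lit vertex, then $u_j,\dots,u_r$ can be flipped in this order.*

*Case 1: $\Gamma$ has a core $C$.* Call a point *live* if a variable of $C$ is lit. Once the variables outside $C$ are fixed, $p$ equals $Q$ up to a translation and a constant. So exactly one of the 64 remaining points is not live, and live points on the same level are joined by fewer than 64 moves.

Let $u\notin C$ have a neighbor in $C$. Its status is a non-constant affine function on these 64 points. Nondegenerate quadratic functions of six variables have character sum $\pm8$, so $u$ is lit at no fewer than $(64-8-8)/4=12$ points of each level. At most two of them fail to be live before or after flipping $u$. Hence, from any live point, fewer than 64 moves in $C$ lead to a live point where $u$ is lit and flipping $u$ keeps the point live.

Now let $v$ have distance $r\ge1$ from $C$, and let $u_1,\dots,u_r=v$ be the vertices outside $C$ on a shortest path from $C$ to $v$. Prepare $u_1$ as above and apply $(*)$. This flips $v$ within $r+64$ moves and otherwise changes only variables closer to $C$. The final point is live, because $u_2,\dots,u_r$ have no neighbors in $C$.

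Suppose $p(s)=p(t)$. By $(*)$, at most $2n$ moves make both points live. Correct the variables of $s$ outside $C$ in order of decreasing distance, and finish inside $C$. The distances sum to at most $1+\dots+(n-6)$, so we use at most $n^2/2+O(n)$ moves. In particular, each level has exactly one component besides its isolated points.

*Case 2: $\Gamma$ is the line graph of a connected multigraph $H$.* Here $H$ has $n$ edges and $N\ge3$ vertices. Put $y_v=\sum_{e\ni v}x_e$, and let $\beta_e$ be the coefficient of $x_e$ in $p$. Flipping $e=uv$ changes $p$ by $y_u+y_v+\beta_e$. Define vectors in $\mathbb R^N$ by
$$\lambda(x)_v=\tfrac12(-1)^{y_v},\qquad \rho_e=\mathbf 1_u+(-1)^{\beta_e}\mathbf 1_v .$$
These are half-spin weights and roots of type $D_N$. The product $\langle\lambda,\rho_e\rangle$ is $\pm1$ if $e$ is lit and $0$ otherwise. A move replaces $\lambda$ by $\lambda-\langle\lambda,\rho_e\rangle\rho_e$.

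Choose a spanning tree $T$ and a vector $\kappa\in\{\pm1\}^N$ orthogonal to its roots. If all roots are orthogonal to $\kappa$, call $p$ *balanced* and put $F=T$; then moves preserve $\langle\lambda,\kappa\rangle$. Otherwise put $F=T\cup\{f\}$ for an edge $f$ with $\langle\rho_f,\kappa\rangle\ne0$, and let $K$ be the cycle in $F$.

Assume that $\langle\lambda(s),\kappa\rangle=\langle\lambda(t),\kappa\rangle$ if $p$ is balanced, and that $p(s)=p(t)$ if it is not. We connect $s$ and $t$ in three steps.

*Step 1.* The roots of $F$ span all roots, so every non-isolated point has a lit edge in $F$. For $e\notin F$, the graph $\Gamma[F\cup\{e\}]$ is connected. By $(*)$, we can flip $e$ with at most $N+1$ moves inside $F\cup\{e\}$. After at most $(n-N+1)(N+1)$ moves, $s$ and $t$ agree outside $F$.

*Step 2.* The vector $\delta=\lambda(s)-\lambda(t)$ has entries $0,\pm1$, and its support has even size because $\sum_vy_v=0$. If we multiply each coordinate $v$ by $\kappa_v$, the roots of $T$ generate all integer vectors of sum zero. Together with $\rho_f$, they generate all those of even sum. Thus $\delta=\sum_{e\in F}c_e\rho_e$ with integers $c_e$.

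If $\delta\neq0$, then $\sum c_e\langle\delta,\rho_e\rangle>0$. So some $e$ has $c_e\langle\lambda(s),\rho_e\rangle>0$ or $c_e\langle\lambda(t),\rho_e\rangle<0$. Flipping $e$ in $s$ or in $t$, respectively, is a move that lowers $|c_e|$ by one. Hence $\sum|c_e|$ moves achieve $\lambda(s)=\lambda(t)$.

To bound this sum, let $K$ have $g$ vertices; in the balanced case let $K$ be a single vertex. For $e\in F$ not on $K$, let $V_e$ be the vertex set that $e$ separates from $K$ in $F$. Taking the product of $\delta$ with the restriction of $\kappa$ to $V_e$ gives $|c_e|\le|V_e|$. The numbers $|V_e|$ sum to the total distance of the vertices from $K$ in $F$, which is at most $1+\dots+(N-g)\le(N-g)N/2$.

For $e$ on $K$, take a sign vector orthogonal to the roots of the tree $F\setminus\{e\}$. Its product with $\rho_e$ is $\pm2$, since the roots of $F$ span $\mathbb R^N$. Thus $|c_e|\le N/2$. Altogether $\sum|c_e|\le N^2/2$.

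*Step 3.* Now $s+t$ is a subset of $F$ with even degrees, so it is empty or it is the cycle $K$. The number of edges of $\Gamma[K]$ has the parity of $g$. Therefore flipping all of $K$ changes $p$ by $\sum_{e\in K}(\beta_e+1)$. This sum is odd, because $\kappa_u\kappa_v=(-1)^{\beta_e+1}$ holds for every edge $e=uv$ of $K$ except $f$. Hence $s=t$.

The number of moves is at most $(n-N+1)(N+1)+N^2/2\le n^2/2+n+1$.

*Algorithms.* A core can be found by exhaustive search. If there is none, we compute $H$ as follows. While two non-adjacent vertices have the same neighbors, delete one of them. What remains is the line graph of a simple graph, which Lehot's algorithm [Lh] finds. Then reinsert the deleted vertices as parallel edges.

The criteria above now decide st-Conn. In the unbalanced case both levels are connected. In the balanced case, $y$ ranges over all vectors of even weight, so we can compute one point for each attainable value of $\langle\lambda,\kappa\rangle$ and evaluate $p$ there. This counts the components.

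*Lower bound.* For $n\ge3$, let $H$ be the path on $1,\dots,n$ with $\beta=1$ on all edges, together with a second edge $\{1,2\}$ with $\beta=0$. Take $p(0)=0$. This polynomial is unbalanced. By Step 3, it has a zero $t$ with $y_2=\dots=y_n=1$, and $t$ is connected to $0$.

For $h=(0,1,\dots,n-1)$, every move changes $\langle\lambda,h\rangle$ by $\pm1$. The values at $0$ and $t$ differ by $n(n-1)/2$. ∎

### 4.3 Cubic Polynomials

Our first construction arranges that one flip can violate only one constraint, as in the constraint logic of Hearn and Demaine [HD].

**Lemma 10.** *From a satisfiable 3-CNF-formula $\phi$ one can compute a polynomial $P_0$ of degree at most 3, with a number of variables linear in the length of $\phi$, such that the following holds. Some union $W$ of components of its zero set has components in bijection with those of $G(\phi)$. The bijection is induced by an efficiently computable map $\iota:G(\phi)\to W$ that does not decrease distances.*

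*Proof.* Delete tautological clauses. For every literal $\ell$, with $r\ge0$ occurrences, introduce variables $a_0^\ell,\dots,a_r^\ell$, and variables $b_j^\ell,u_j^\ell$ for the $j$-th occurrence. Let $W$ be defined by the constraints
$$\neg(a_0^\ell\wedge a_0^{\overline\ell}),\qquad (a_j^\ell\vee b_j^\ell)\to a_{j-1}^\ell,\qquad u_j^\ell\to b_j^\ell,$$
the first taken once per variable of $\phi$, together with the disjunction of the $u$-variables of each clause.

Let $P_0$ be the parity of the number of violated constraints. It has degree at most 3. Raising a given variable can violate at most one constraint, and the same holds for lowering it. So $P_0=0$ on $W$, and $P_0=1$ at all neighbors of $W$ outside $W$.

Let $\iota(x)$ give all variables of $\ell$ the value $\ell(x)$. For $\tau\in W$, let $X_\tau$ be the nonempty subcube on which all literals with $a_0^\ell=1$ are true. It consists of solutions of $\phi$, and $X_{\iota(x)}=\{x\}$. A step in $W$ leaves $X_\tau$ unchanged, or fixes or frees one variable. So a path from $\iota(s)$ to $\iota(t)$ yields a path from $s$ to $t$ that is no longer.

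Conversely, if $x\in X_\tau$, then $\tau\le\iota(x)$. We reach $\iota(x)$ by raising the $a$-variables in order of index, then the $b$-variables, then the $u$-variables. For adjacent solutions $x,x'$, the vector $\iota(x)\wedge\iota(x')$ lies in $W$, and its subcube contains both $x$ and $x'$. Hence $\iota(x)$ and $\iota(x')$ are connected. ∎

The next lemma turns polynomials into formulas without using constants.

**Lemma 11.** *Let $x\oplus y\oplus z\in[B]$ and $k=\deg\mathcal S$. There is an $\varepsilon\in\{0,1\}$ with the following property. Let $q$ be a non-constant polynomial of degree at most $k$, and let $w$ be a new variable or one of the $x_i$. Then one can compute in polynomial time a $(B,\mathcal S)$-formula whose solution set is a translate of the zero set of $q(x+x')+\varepsilon w$.*

*Proof.* Let $R\in\mathcal S$ have degree $k$, say with a monomial in its first $k$ arguments. Sum $R(\xi_1,\dots,\xi_k,x_1,\dots,x_1)$ over the $2^k$ choices $\xi_i\in\{x_i,x_i'\}$. All other monomials cancel, leaving $\prod_{i\le k}(x_i+x'_i)$. Repeating pairs gives the shorter products. So every non-constant monomial of degree at most $k$ in $x+x'$ is a sum of an even number of atoms.

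Write $R(w,\dots,w)=\varepsilon w+\gamma$, and find a vector $a$ of weight at most $k$ with $q(a)=\gamma+1$. Then
$$q(x+x'+a)+\varepsilon w+1=\bigl(q(x+x'+a)+q(a)\bigr)+R(w,\dots,w)$$
is a sum of an odd number of atoms. Arranged as a balanced ternary tree, it has a $B$-skeleton of polynomial size. ∎

If $w$ is new, zeros $s,t$ of $q$ have the same distance, finite or infinite, as the zeros $(s,0,0),(t,0,0)$ of $q(x+x')+\varepsilon w$. Together with (P3) and Theorem 9, this proves item 2 of Theorem 5.

**Lemma 12.** *If $x\oplus y\oplus z\in[B]$ and $\deg\mathcal S\ge3$, both problems are PSPACE-hard and the maximal diameter is $2^{\Omega(n)}$. The hard instances are polynomials of degree at most 3.*

*Proof.* For st-Conn and the diameter, combine Lemmas 2, 3, 10 and 11. For Conn we must also control the zeros outside $W$.

*Step 1: detecting unwanted components.* Let $\phi$ be satisfied by $1\cdots1$. Add a variable $x_0$ and the clauses $x_0\to x_i$ for all $i$. This only attaches one pendant vertex to $G(\phi)$. Apply Lemma 10, and call the following polynomials of degree at most 2 *detectors*:
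$$a_0^\ell a_0^{\overline\ell},\qquad a_j^\ell(1+a_{j-1}^\ell),\qquad b_j^\ell(1+a_{j-1}^\ell),\qquad u_j^\ell(1+b_j^\ell),\qquad a_0^{x_0}.$$

From every $\tau\notin W$, moves for $P_0$ lead to a point where some detector is 1. Indeed, if all detectors vanish at $\tau$, only clause constraints are violated. Choose $u_j^\ell$ in a violated one. Lower $b_j^\ell$ if it is 1, which changes the status of no constraint. Then raise $u_j^\ell$. This trades the violated clause for the violated constraint $u_j^\ell\to b_j^\ell$.

Within $W$, only the last detector can be 1. This happens in exactly one component, that of the pendant vertex.

*Step 2: triggers.* For each detector $D$ add three variables $v_{D1},v_{D2},v_{D3}$, called *triggers*, and put
$$P=P_0+\sum_D\bigl(v_{D1}v_{D2}v_{D3}+1+(v_{D1}+1)D\bigr).$$
Flipping these triggers changes $P$ by $v_{D2}v_{D3}+D$, by $v_{D1}v_{D3}$, and by $v_{D1}v_{D2}$, respectively. So no trigger is lit exactly if all triggers are 1 and all detectors are 0. Moreover, $P=P_0$ whenever all triggers are 1.

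Call a point *stuck* if no sequence of moves for $P$ leads to a point with a lit trigger. By Step 1, there is no stuck point on either level if $\phi$ is connected. Otherwise there is a stuck point with $P=0$.

*Step 3: joining all points that are not stuck.* For $\zeta\in\mathbb F_2^4$ let
$$Q_0(\zeta)=\textstyle\sum_i\zeta_i+\zeta_1\zeta_2+\zeta_2\zeta_3+\zeta_3\zeta_4,\qquad Q_\pi(\zeta)=Q_0(\zeta)+\pi(\zeta_1+\zeta_2)\zeta_3 .$$
The polynomial $Q_0$ counts the runs of ones modulo 2. It is 1 on the ten intervals, and its nonzero zeros form the path $1010,1011,1001,1101,0101$. Both sets are connected and have edges in all four directions. The same holds for $Q_1$, which is $Q_0$ with $\zeta_1$ and $\zeta_2$ exchanged.

Let $m=1101$, a zero of both. For each $\mu\in\{0,m\}$, the pair $(Q_0(\zeta),Q_1(\zeta+\mu))$ takes all four values on vectors $\zeta\notin\{0,\mu\}$:

| value | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
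|---|---|---|---|---|
| $\zeta$ for $\mu=0$ | 1001 | 1010 | 0110 | 1000 |
| $\zeta$ for $\mu=m$ | 1010 | 1001 | 0100 | 0001 |

Let $x,x'$ now denote two copies of the variables of $P$. Take further variables $w,w'$ and $z,z'\in\mathbb F_2^4$, and put $\xi=(x,x',w,w')$. Let $\pi$ be the sum of all coordinates of $\xi$, and $\sigma$ the sum of both copies of all triggers. Define
$$p=P(x+x')+\varepsilon w+Q_\pi(\zeta),\qquad \zeta=z+z'+\sigma m .$$
This polynomial is cubic and has the form required by Lemma 11. Call a zero of $p$ *busy* if $\zeta\ne0$, and *idle* otherwise.

For fixed $\xi$, the busy zeros form a nonempty connected set. We can reach every admissible $\zeta$ by flipping variables of $z$, and we can change $z'_j$ by using it to cross an edge in direction $j$. Adjacent values of $\xi$ have different $\pi$, and for fixed $(z,z')$ their vectors $\zeta$ differ by $0$ or $m$. By the table, some $(z,z')$ gives a busy zero for both. So all busy zeros lie in one component.

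At an idle zero, there are three kinds of flips:

- Flipping $z_j$ or $z_j'$ makes $\zeta$ a unit vector and gives no zero.
- Flipping a non-trigger in $\xi$ gives a zero exactly if $P(x+x')+\varepsilon w$ is unchanged. That zero is idle.
- Flipping a copy of a trigger makes $\zeta=m$, and gives a zero exactly if the trigger is lit for $P$. That zero is busy.

Thus an idle zero is connected to the busy ones exactly if $x+x'$ is not stuck. By Step 2, the zero set of $p$ is connected if and only if $\phi$ is. ∎

### 4.4 The Hard Cases for the Remaining Connectives

A *positive formula* is an $(\{\wedge,\vee\},\mathcal S)$-formula. We first determine what such formulas can express, and then how $B$ can simulate them.

**Definition 13.** A constant vector $c\cdots c$ is *forced* if $R(c,\dots,c)=1$ for every satisfiable $R\in\mathcal S$. For a set $X$ of non-constant vectors, $X^*$ consists of $X$, the forced vectors, and, if $\mathcal S$ is complementive, the complements of the members of $X$.

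**Lemma 14.** *Let $\mathcal S$ be mixed.*

1. *For every nonempty set $X$ of non-constant vectors, $X^*$ is the solution set of a positive formula.*
2. *Fix a non-constant vector $d$. From a 3-CNF-formula $\phi(x)$ one can compute in polynomial time a positive formula $\phi^d(x,y)$ of logarithmic depth with solution set $\{(x,d):\phi(x)=1\}^*$.*

*Proof.* 1. By taking disjunctions, it suffices to treat $X=\{a\}$. Take the conjunction of all atoms on the given variables that are true at $a$. For a vector $b$, let $\Delta$ be the set of pairs $a_ib_i$. Then $b$ is a solution exactly if $R(u)\le R(v)$ whenever $R\in\mathcal S$ and all pairs $u_jv_j$ lie in $\Delta$.

If $\Delta\supseteq\{00,01,11\}$ or $\Delta\supseteq\{00,10,11\}$, this condition makes all $R$ monotone or all $R$ antimonotone. If $\Delta\supseteq\{01,10,cc\}$, it gives $R(u)\le R(c,\dots,c)\le R(v)$ for all $u,v$, so all $R$ are constant. As $\mathcal S$ is mixed and $a$ is non-constant, every solution has $|\Delta|=2$. The remaining possibilities are $b=a$, $b=\overline a$, and $b$ constant. For these the condition says precisely that $b\in\{a\}^*$.

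2. Add tautological clauses so that every variable occurs. For each clause, apply part 1 to its satisfying assignments extended by $y=d$. This gives a formula of bounded size. Take a balanced conjunction of these formulas. ∎

**Definition 15.** A *frame* is a pair $(Z,U)$ of functions of a fixed tuple $w$ of variables, of one of the following kinds:

- $Z$ is a $(B,\mathcal S)$-formula, $U=1$, and $x\vee(y\wedge z)\in[B]$;
- $Z=0$, $U$ is a $(B,\mathcal S)$-formula, and $x\wedge(y\vee z)\in[B]$;
- $Z$ and $U$ are $(B,\mathcal S)$-formulas, and $\mathrm{maj}\in[B]$.

The functions $Z$ and $U$ stand in for 0 and 1, an idea that goes back to Lewis [Lw]. A frame turns each positive formula $g$ into a $(B,\mathcal S)$-formula $\hat g$ with
$$\hat g=g\ \text{ where }(Z,U)=(0,1),\qquad \hat g=Z\ \text{ where }Z=U. \tag{1}$$

For the first kind, take $\hat g\equiv Z\vee g$, writing each inner $a\wedge b$ as $Z\vee(a\wedge b)$. For the second, take $\hat g\equiv U\wedge g$, dually. For the third, replace $a\wedge b$ by $\mathrm{maj}(a,b,Z)$ and $a\vee b$ by $\mathrm{maj}(a,b,U)$, and apply $\mathrm{maj}(\cdot,Z,U)$ at the top. As in [S1, Lemma 12], logarithmic depth of $g$ keeps $\hat g$ of polynomial size.

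**Lemma 16.** *Let $\mathcal S$ be mixed, let $(Z,U)$ be a frame, and let $c$ be a solution of $U$ such that $Z$ vanishes at $c$ and at all its neighbors. Then st-Conn is PSPACE-hard and the maximal diameter is $2^{\Omega(n)}$. Conn is PSPACE-hard as well if*

- *(i) $U$ is connected, and*
- *(ii) every vector with $(Z,U)=(1,0)$ has a neighbor with $Z=U=1$.*

*Proof.* Put $d=10100$ and $d'=11100$, and let $Y$ be the cycle
$$01100,\ 01000,\ 11000,\ 11010,\ 10010,\ 10011,\ 10111,\ 00111,\ 00101,\ 01101 .$$
It is closed under complement and has distance at least 2 from $d$. It contains neighbors of $d'$, of $00000$, and of $11111$.

Given a 3-CNF-formula $\phi(x)$ with a solution $s$, let $f(x,w,y)=\hat g$, where
$$g=(\phi(x)\wedge w=c)^d\ \vee\ (x=s\wedge w=c)^{d'}\ \vee\ \bigvee_{e\in Y}\top^{e},$$
and $\top$ is a tautology in $(x,w)$.

By (1), the set $X=\{(x,c,d):\phi(x)=1\}$ induces a copy of $G(\phi)$ in $G(f)$. At all neighbors of $X$ we have $Z=0$, and hence $f\le g$. So the only edge leaving $X$ joins $(s,c,d)$ to $(s,c,d')$. Distances within $X$ are therefore those of $G(\phi)$, and $f$ can be connected only if $\phi$ is. Since we added $O(1)$ variables, Lemmas 2 and 3 give the first claim.

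Now assume (i) and (ii), and let $\phi$ be connected. By (1), every vector with $g=U=1$ is a solution. In particular,
$$A=\{(x,w,y):U(w)=1,\ y\in Y\}$$
consists of solutions, and it is connected by (i). Solutions with $Z=U=1$ reach $A$ by changing $y$. By (ii), solutions with $(Z,U)=(1,0)$ reach $A$ too.

All other solutions satisfy $g$ and $U$. Those outside $A$ are of three kinds:

- If $y\in\{d,d'\}$, they reach $A$ through $(s,c,d')$.
- If $y\in\{\overline d,\overline{d'}\}$, then $\mathcal S$ is complementive. So $g$, $U$ and $A$ are invariant under complement, and we use the complements of the preceding paths.
- If $y$ is constant, they are adjacent to $A$.

Hence $f$ is connected. ∎

**Lemma 17.** *In case 3 of Theorem 5, both problems are NP-hard.*

*Proof.* Since case 1 does not apply, some atom $Z(w)$ is disconnected, and $x\vee(y\wedge z)\in[B]$ by (P3). A disconnected function is neither monotone nor antimonotone, so $\mathcal S$ is mixed. Regard a 3-CNF-formula $\phi(x)$ as a formula in $(x,w)$, and use the frame $(Z,1)$ to express $f=Z\vee\phi^{01}$.

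If $\phi$ is unsatisfiable, only forced vectors satisfy $\phi^{01}$, and these satisfy $Z$. So $f\equiv Z$ is disconnected.

If $\phi(a)=1$, the whole subcube $x=a,\ y=01$ satisfies $f$. It meets every subcube $w=b$ with $Z(b)=1$. Since $Z$ is dominating, $f$ is connected.

For st-Conn, choose two vectors whose $w$-parts lie in different components of $G(Z)$. ∎

**Lemma 18.** *In case 4 of Theorem 5, Conn is coNP-complete, st-Conn is PSPACE-hard, and the maximal diameter is $2^{\Omega(n)}$.*

*Proof.* By (P3), $x\wedge(y\vee z)\in[B]$. A non-constant complementive function is neither monotone nor antimonotone, so $\mathcal S$ is mixed. Lemma 16, with $Z=0$ and a satisfiable atom $U$, settles st-Conn and the diameter.

Every circuit $f$ is invariant under complement and lies below some atom $\alpha$. A path in $G(f)$ from a solution to its complement would project to such a walk in $G(\alpha)$. As $\mathcal S$ is split, $f$ is connected exactly if it is unsatisfiable. So Conn is in coNP.

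No vector is forced, since otherwise an atom $R(v,\dots,v)$ would be identically 1 and would connect 0 to 1. Choose an atom $U(y_1,y_2)$ that is true at $01$. Then $U\wedge\phi^{01}$ is expressible, and it is satisfiable exactly if $\phi$ is. ∎

**Lemma 19.** *In case 5 of Theorem 5, both problems are PSPACE-hard and the maximal diameter is $2^{\Omega(n)}$.*

*Proof.* If $B\subseteq\mathsf L$, then (P3) and Lemma 12 apply. Otherwise $[B]$ lies in none of $\mathsf V,\mathsf E,\mathsf L$, and we use Lemma 16.

*Step 1: finding a frame.* Let $\alpha$ be a non-constant atom. Write $h[\alpha]$ for a function $h$ applied to copies of $\alpha$ on disjoint blocks of variables.

The function $T_2^{k+1}[\alpha]$ is not dominating, as a vector with all blocks false shows. The function $T_k^{k+1}[\alpha]$ is satisfiable and connected: first repair the false block, if there is one, and then change the blocks one at a time. We now go through the cases of (P1).

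*Suppose $x\vee(y\wedge z)\in[B]$.* Take $U=1$; any non-dominating formula will do for $Z$. If $B\subseteq\mathsf S_0$, some atom is not dominating, since cases 1 and 3 do not apply. Otherwise (P2) provides $T_2^{k+1}[\alpha]$.

*Suppose $x\wedge(y\vee z)\in[B]$.* Take $Z=0$; any satisfiable connected formula will do for $U$. If $B\not\subseteq\mathsf S_1$, then (P2) provides $T_k^{k+1}[\alpha]$. If $\mathcal S$ is not mixed, take $\alpha$. If some atom $R(v,\dots,v)$ is satisfiable, take that atom.

In the remaining situation, $\mathcal S$ is mixed and not split, and no atom has a constant solution. In particular no vector is forced. If $\mathcal S$ is not complementive, take the conjunction of atoms that defines $\{01\}^*=\{01\}$. If it is, the graph of some atom $\alpha'$ contains a path $\Pi$ from a vector to its complement. The set $\Pi^*=\Pi\cup\overline\Pi$ is connected and consists of solutions of $\alpha'$. Lemma 14 and the frame $(0,\alpha')$ express it.

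*Suppose $\mathrm{maj}\in[B]$.* Let $\nu(v)=R(v,\dots,v)$ for some $R\in\mathcal S$, and choose the frame as follows.

- If $\nu\equiv1$, take $Z=\mathrm{maj}[\alpha]$ and $U=\nu$.
- If $\nu\equiv0$, take $Z=\nu$ and $U=\mathrm{maj}[\alpha]$.
- If $\nu$ is a literal, take $Z=\mathrm{maj}(\nu(w_1),\nu(w_2),\nu(w_3))$ and $U=\nu(w_0)$.

In all cases a vector $c$ as in Lemma 16 exists, and (i) holds. Condition (ii) is vacuous except in the very last case, where we flip $w_0$.

*Step 2: making $\mathcal S$ mixed.* If $\mathcal S$ is not mixed, $B$ contains a non-monotone function $h$, since case 1(b) does not apply. If $\alpha$ is monotone, then $h[\alpha]$ is not monotone. If $\alpha$ is antimonotone, then $h[\alpha]$ is not antimonotone. So adding $h[\alpha]$ makes $\mathcal S$ mixed. This keeps the frame, and all formulas over the enlarged set are $(B,\mathcal S)$-formulas. Now Lemma 16 applies. ∎

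All five items of Theorem 5 are thereby established.

**Remark 20.** If constants may be substituted into atoms, as in [GKMP], there is an unsatisfiable atom and a tautological one. Cases 1(d), 3 and 4 then disappear, and for non-conjunctive $B$ a dichotomy between P and PSPACE-complete remains. The diameter still has three growth rates.

## 5 Future Directions

Partially quantified formulas have been treated in both earlier settings [S1, S3]. For $(B,\mathcal S)$-formulas the quadratic case seems the most delicate one, since quantification does not preserve the degree.

One may also ask for shortest paths. The proof of Theorem 9 finds paths of asymptotically optimal worst-case length, but it does not compute distances. It also leaves the linear term of the maximal diameter undetermined.
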